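# Restoring Robustness in Large Stable Networks with Few Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable directed network on $n$ nodes can amplify a shock exponentially in $n$, even when its norm and its distance to instability are fixed. We show that such fragility can always be removed with a vanishing fraction of inputs. For every network of this kind, static feedback through $m$ suitably chosen inputs reduces the maximum disruption energy to $e^{O(n/m)}$. Hence $O(n/\log n)$ inputs give robustness, and a vehicular platoon needs that many. These inputs may act on all nodes. If the weights are nonnegative, controlling $O(n(\log\log n)^2/\log n)$ individual nodes is enough, whereas some signed networks require more than a quarter of their nodes. For convergent sequences of networks whose limiting logarithmic potential is continuous, we also find the exact exponent of the optimal energy as the fraction of inputs tends to zero. It is determined by the Brown measure of the limit, which can be unstable although every finite network is stable.

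## I. Introduction

Sarkar, Roozbehani and Dahleh [1] call a large linear network *robust* if the energy released by a shock grows at most polynomially with the number of nodes. They show that the energy of an undirected network is governed by its distance to instability. Directed networks behave differently: a platoon can have a fixed spectral radius and exponential energy (see also [2]). The remedy proposed in [1], spectral balancing, generally has full rank, and the guarantee proved there is that it does not increase the order of the energy. This leaves two questions. How much of a fragile network must be changed to make it robust? Which spectral object, if any, determines the answer?

The closest earlier work concerns control energy. Pasqualetti et al. [3] and Olshevsky [4] prove lower bounds, exponential in $n/m$, for steering $n$ states with $m$ inputs. Yan et al. [5] report the same growth in undirected networks. The bounds in [3], [4] assume diagonalizability and deteriorate with the condition number of the eigenvectors. The lower bounds for feedback in [6], [7] come from unstable eigenvalues. A fragile network with a fixed stability margin has neither well conditioned eigenvectors nor unstable eigenvalues.

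The upper bounds in this literature need additional structure. The method of [3] partitions the network and controls all boundary nodes. Tsiamis et al. [8] allow non-normal dynamics and obtain bounds exponential in the controllability index. They assume that the input matrix already gives a staircase form whose couplings are bounded below.

Our main result needs only the norm and the spectral radius. It gives energy $e^{O(n/m)}$ with $m$ inputs, with no further dependence on dimension or topology. We then show that nonnegative networks can be repaired through individual nodes at nearly the same rate. Finally, under convergence and continuity assumptions, we identify the exact exponent. This supplies a spectral characterization for directed networks, in terms of the limit network.

Several ingredients are classical. The link between stabilization and Bézout identities is standard [9], our lower bound is a Poisson integral inequality in the tradition of [10], and we use Hörmander's $\bar\partial$ method [11]. Leave-one-out arguments are familiar from matrix sampling [12], and greedy log-determinant arguments from actuator selection [13].

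Sections II and III give notation and definitions. Section IV treats feedback through inputs and through nodes, Section V gives the exact exponent, and Section VI concludes. The proofs are collected in the appendix.

## II. Mathematical Notation

**Matrix Theory:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\rho(\cdot)$ for the spectral radius and $\succeq$ for the Loewner order. Blocks are joined horizontally as $[X,Y]$ and vertically as $(X;Y)$. A scalar added to a matrix means a multiple of $I$. Network, input and feedback matrices are real.

**Function Theory:** $\mathbb D_r$ is the disc $|z|<r$, and $H^2$ is the Hardy space. $\mathcal P_r[f]$ is the harmonic extension of $f$ from the circle $|z|=r$.

**Order Notation:** The positive constants $c,C$ may change from line to line. They are absolute unless a dependence is indicated.

## III. Preliminaries

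As in [1], a network is an $n\times n$ matrix $A$, and a shock $\omega$ produces the states $A^k\omega$. The network is stable if $\rho(A)<1$.

**Definition 1** ([1]). The Gramian of a stable network is $P(A)=\sum_{k\ge0}(A^T)^kA^k$. Its maximum disruption energy is $\mathcal M(A)=\|P(A)\|$, and $\mathcal H_2(A)=\operatorname{tr}P(A)$. Both are infinite for unstable $A$. A sequence $A_n$ is *robust* if its members are stable and $\mathcal H_2(A_n)$ is polynomially bounded. Otherwise it is *fragile*.

Since $\mathcal M\le\mathcal H_2\le n\mathcal M$, we work with $\mathcal M$. Static feedback through $m$ inputs replaces $A$ by $A+BK$, where $B$ has $m$ columns.

**Definition 2.** The optimal energies with $m$ inputs and with $m$ controlled nodes are
$$\mathcal M_m(A)=\inf\{\mathcal M(A+\Delta):\operatorname{rank}\Delta\le m\},$$
$$\mathcal M^{\rm node}_m(A)=\inf\{\mathcal M(A+\Delta):\Delta\text{ has at most }m\text{ nonzero rows}\}.$$

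Clearly $\mathcal M_m\le\mathcal M_m^{\rm node}$.

**Assumption 1.** $\sup_n\|A_n\|<\infty$ and $\sup_n\rho(A_n)<1$.

**Platoon network.** The matrix $\mathbf{VP}_n$ is upper bidiagonal, with ones above the diagonal and diagonal entries $\lambda_i$ in a fixed interval $[\lambda_-,\lambda_+]\subset(0,1)$. It satisfies Assumption 1 and has exponential energy [1].

## IV. Robustness under Feedback

### A. Feedback through Few Inputs

**Theorem 1.** *There is an absolute constant $C$ such that, for every stable $n\times n$ network $A$ and every $1\le m\le n$,*
$$\mathcal M_m(A)\le Q^{\,Cn/m},\qquad Q=\frac{2+\|A\|}{1-\rho(A)}.$$

The proof rests on the inequality $|\det(I-zA)|\ge(1-\rho(A))^n$ on the unit disc. It limits the total logarithmic amplification to $O(n\log Q)$, and random inputs share this total evenly. The corona theorem turns that statement at each frequency into a causal control.

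Both the base and the exponent are of the right order.

**Proposition 1.**

*(a) Let $0\le\rho<1$, $w>0$, $m<n$ and $L=\lfloor n/(m+1)\rfloor$. There is a nonnegative network with $\rho(A)=\rho$, $\|A\|\le\rho+w$ and*
$$\mathcal M_m(A)\ge\frac{w^{L-1}}{2(1-\rho)^L}.$$

*(b) For $1\le m\le n$ we have $\mathcal M_m(\mathbf{VP}_n)\ge c\,e^{cn/m}$, where $c$ depends only on $\lambda_-$.*

For $w\ge2$, the bound in (a) is at least $\frac12Q^{(L-1)/3}$. The following consequences are immediate.

**Corollary 1.** *Let $A_n$ satisfy Assumption 1.*

- *For each fixed $\epsilon\in(0,1)$, feedback through $\lceil\epsilon n\rceil$ inputs achieves $\mathcal M=O(1)$.*
- *For each fixed $\alpha>0$, feedback through $O(n/\log n)$ inputs achieves $\mathcal M=O(n^\alpha)$, and hence robustness.*

*The platoon remains fragile under every feedback through $o(n/\log n)$ inputs.*

The scaling $\mathcal M=O(1)$ is that of an undirected network with a fixed distance to instability [1]. The disadvantage of directed networks can therefore be removed by a change whose rank is an arbitrarily small fixed fraction of $n$. The size of the change obeys $\|\Delta\|\le\|A\|+\mathcal M(A+\Delta)^{1/2}$, so it is bounded in the first case of the corollary.

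### B. Feedback through Few Nodes

An input in Theorem 1 may act on every node. To treat individual nodes, define
$$\bar\rho(A)=\inf\{\|\Sigma A\Sigma^{-1}\|:\Sigma\text{ positive diagonal}\}.$$
For nonnegative networks $\bar\rho(A)=\rho(A)$ [14]. This covers the platoon above and the economic networks of [1].

**Theorem 2.** *Suppose $\bar\rho(A)<1$ and $1\le m\le n$. Put $\kappa=n/m$ and $\bar Q=(2+\|A\|)/(1-\bar\rho(A))$. Then*
$$\mathcal M_m^{\rm node}(A)\le\bar Q^{\,C\kappa\log^2(\kappa\bar Q)}.$$
*The feedback can be chosen so that each controlled node reads only nodes within a distance bounded in terms of $\kappa$ and $\bar Q$. Distance is measured in the graph of $A$, ignoring directions.*

A nonnegative network satisfying Assumption 1 is thus made robust by controlling $O(n(\log\log n)^2/\log n)$ nodes. By Proposition 1(b), this is optimal up to the factor $(\log\log n)^2$.

Cutting the network into pieces cannot achieve this. Schnitger [15] constructed acyclic digraphs of bounded degree in which $\Omega(n)$ edges must be deleted to destroy all paths of length $\sqrt n$. With weight $2$ on every edge, they remain fragile after deletion of any $o(n)$ nodes or edges. Theorem 2 nevertheless applies to them.

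For signed weights, stability alone is not enough.

**Proposition 2.** *For every $n\equiv3\pmod4$ there is a network with $\rho(A)=0$ and $\|A\|\le7$ such that $\mathcal M_m^{\rm node}(A)\ge2^{n-3}$ for all $m\le n/4$.*

## V. Connections to the Limiting Spectrum

We now ask for the exponent of a particular large network.

**Definition 3.** A sequence $A_n$ *converges* if $\sup_n\|A_n\|<\infty$ and the normalized trace of every product of copies of $A_n$ and $A_n^T$ has a limit.

This includes networks with bounded degrees and weights that have a local graph limit. For a convergent sequence, set
$$U_{n,\delta}(z)=\frac1{2n}\log\det\big(\delta^2+(I-zA_n)(I-zA_n)^*\big).$$
For $\delta>0$, polynomial approximation of the logarithm shows that $U_{n,\delta}$ converges locally uniformly to a continuous function $U_\delta$. By Brown's theorem [16], as $\delta\downarrow0$ these functions decrease to
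$$U(z)=\int\log|1-z\lambda|\,d\mu(\lambda)$$
for a compactly supported probability measure $\mu$. This is the *Brown measure* of the limit. It need not be the limit of the eigenvalue distributions, a discrepancy familiar from Toeplitz matrices [17].

Define the maximal Green potential of its unstable part by
$$g(\mu)=\sup_{|z|<1}\int_{|\lambda|>1}\log\left|\frac{\bar\lambda-z}{1-\lambda z}\right|d\mu(\lambda).$$

**Theorem 3.** *Let $A_n$ converge, and suppose $U$ is finite and continuous in a neighborhood of the closed unit disc. Then*
$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\epsilon\log\mathcal M_{\lfloor\epsilon n\rfloor}(A_n)
=\lim_{\epsilon\to0}\limsup_{n\to\infty}\epsilon\log\mathcal M_{\lfloor\epsilon n\rfloor}(A_n)=2g(\mu).$$

Neither normality nor stability of $A_n$ is assumed. Continuity holds, for example, if $\mu$ gives mass $O(s^\alpha)$ to every disc of radius $s$, for some $\alpha>0$. Under the hypotheses of the theorem, the optimal energy is exponential in $1/\epsilon$ exactly when $\mu$ has mass outside the closed unit disc.

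**Example 1.** Consider a directed line with self-loops $\lambda\in[0,1)$ and link weights $w>0$. All its eigenvalues equal $\lambda$, but $\mu$ is uniform on the circle with center $\lambda$ and radius $w$. Thus $U(z)=\log\max(|1-\lambda z|,w|z|)$, and $g(\mu)>0$ exactly when $\lambda+w>1$. For $\lambda=0$ and $w>1$, the optimal energy is $w^{(2+o(1))/\epsilon}$.

## VI. Conclusions

For a fixed norm bound and distance to instability, $O(n/\log n)$ inputs make every network robust, and this order is needed for platoons. Nonnegative networks can be repaired through nearly as few individual nodes. For convergent networks with continuous potential, the tradeoff between inputs and energy is set by the instability of the limit. We do not know whether the logarithmic loss in Theorem 2 or the continuity assumption in Theorem 3 can be removed.

## VII. Appendix

### A. Auxiliary Results

We use five published facts.

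**(F1) Spectral factorization** [18]. A matrix trigonometric polynomial that is positive definite on $|z|=R$ equals $O^*O$ there, for a matrix polynomial $O$ invertible on $\overline{\mathbb D}_R$.

**(F2) Corona theorem** (Carleson, Tolokonnikov, Uchiyama; see [19]). If a holomorphic row $\Phi$ satisfies $h\le|\Phi|\le1$ on $\mathbb D_1$, there is a holomorphic column $\xi$ with $\Phi\xi=1$ and $|\xi|\le Ch^{-3}$. The constant does not depend on the length of the row.

**(F3) Gaussian matrices** [20]. For $k\ge l$, the singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.

**(F4) Lower tails** [21]. Let $v$ be uniform on the unit sphere of $\mathbb R^p$, let $\Pi$ be an orthogonal projection of rank $k$, and let $0<\beta<1$. Then $\mathbb P(|\Pi v|^2\le\beta k/p)\le(e\beta)^{k/2}$. Chernoff's inequality gives the same bound for $\mathbb P(\chi_k^2\le\beta k)$.

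**(F5) Row selection** [22]. An $n\times j$ matrix with orthonormal columns, $4j\le n$, has a submatrix of at most $4j$ rows whose $j$th singular value is at least $\sqrt{j/(4n)}$. This is dual set spectral sparsification, with the standard basis as the second set.

Throughout, $F(z)=I-zA$. For an input matrix $B$ and $b\in\mathbb R^n$, put
$$V_B(b)=\inf\{\|x\|_{H^2}^2+\|u\|_{H^2}^2:Fx+Bu=b\}.$$
In Taylor coefficients, the constraint reads
$$x_0+Bu_0=b,\qquad x_t+Bu_t=Ax_{t-1}\quad(t\ge1).\tag{1}$$
Complex solutions may be used, since taking real parts in (1) does not increase the cost. If $V_B$ is finite everywhere, it is a quadratic form $b^TVb$.

**Lemma 1.** *If $V_B$ is finite, then $A'=A-BB^TVA$ satisfies $\mathcal M(A')\le1+\|A\|^2\|V\|$.*

*Proof.* This is the usual Riccati argument. Put $P_0=I+A^TVA$. By (1),
$$b^TVb=\min_u\{|u|^2+(b-Bu)^TP_0(b-Bu)\}.$$
Hence $V=(P_0^{-1}+BB^T)^{-1}$, and the minimizer is $u=B^TVb$. Taking $b=A\omega$ gives $P_0\succeq I+A'^TP_0A'$. Iteration shows that $A'$ is stable and $P(A')\preceq P_0$. ∎

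**Lemma 2.** *Let $B_0$ be $n\times p$, and let $R,\delta>0$. There is a holomorphic matrix function $(X;\Psi;Z)$, of norm at most one on $\overline{\mathbb D}_R$, such that $FX+B_0\Psi+\delta Z=0$ and*
$$-\log\det\Psi\Psi^*\le\mathcal P_R\big[\log\det(\delta^2+FF^*+B_0B_0^T)\big]-\log\det(\delta^2+FF^*).\tag{2}$$

*Proof.* Let $N=(I_{n+p};-\delta^{-1}[F,B_0])$. By (F1), factor $N^*N=O^*O$ on $|z|=R$, and set $(X;\Psi;Z)=NO^{-1}$. This function satisfies the equation. It is isometric on the circle, hence contractive inside. Therefore $H=O^*O$ satisfies $H\succeq N^*N$ on the disc, and its leading $n\times n$ block satisfies $H_{11}\succeq I+\delta^{-2}F^*F$.

Now $\Psi\Psi^*$ is the trailing $p\times p$ block of $H^{-1}$, so $\det\Psi\Psi^*=\det H_{11}/\det H$. The function $\log\det H$ is harmonic, with boundary values $\log\det(I+\delta^{-2}(FF^*+B_0B_0^T))$. This gives (2). ∎

**Leaving out one input.** Let $B_0$ have independent $\mathcal N(0,1/n)$ entries. Let $W$ be an independent Haar orthogonal $p\times p$ matrix with last column $v$, and write $B_0W=[B,b]$. Then $B$ and $b$ are independent, with independent $\mathcal N(0,1/n)$ entries.

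Put $\Phi=v^T\Psi$, so that $|\Phi|\le1$. Since $B_0\Psi=[B,b]W^T\Psi$, Lemma 2 gives, after changing signs,
$$b\,\Phi=[F,B]\,Y+\delta Z,\qquad\|Y\|,\|Z\|\le1\text{ on }\overline{\mathbb D}_R,\tag{3}$$
with $Y,Z$ holomorphic.

**Lemma 3.**

*(a) Fix $B_0$ and $z$, and suppose the right side of (2) is at most $\Gamma$. For $1\le k\le p$ and $0<\beta<1$,*
$$\mathbb P_v\Big(|\Phi(z)|^2\le\frac{\beta k}{2p}\,e^{-\Gamma/(p-k+1)}\Big)\le(e\beta)^{k/2}.$$

*(b) If $V\succeq0$ is fixed and $\mathbb P(b^TVb\le\tau)>(e/6)^{k/2}$, then the $k$th largest eigenvalue of $V$ is at most $6\tau n/k$.*

*Proof.* (a) The eigenvalues of $\Psi\Psi^*$ are at most one, so the $k$th largest is at least $e^{-\Gamma/(p-k+1)}$. Since $v$ is real, $|\Phi|^2=v^T\operatorname{Re}(\Psi\Psi^*)v$, where the real part is taken entrywise. Also $\operatorname{Re}(\Psi\Psi^*)\succeq\frac12\Psi\Psi^*$. Apply (F4) to the top $k$ eigenvectors of the real part.

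(b) If that eigenvalue is $\lambda$, then $b^TVb\ge\lambda\chi_k^2/n$. Apply (F4) with $\beta=1/6$. ∎

**Lemma 4.** *Suppose $\|A\|\le M$ and $\mathcal M(A+BK)\le E$, where $B$ has $m$ orthonormal columns. Put $D=[F,B]$. For $r<1$ there is $C=C(M,r)$ such that, on $\overline{\mathbb D}_r$,*
$$DD^*\succeq\frac1{CE},\qquad\mathcal P_r[\log\det DD^*]-\log\det DD^*\le m\log(CE).$$

*Proof.* The function $G=(I-z(A+BK))^{-1}$ satisfies $\|G\|^2\le E/(1-r^2)$ and $FG=I+zBKG$. Thus
$$Y=(G;\,B^T(I-FG))\tag{4}$$
is a holomorphic right inverse of $D$ with $\|Y\|^2\le CE$. This proves the first bound.

Fix $z_0$, and let the columns of $N_0$ be an orthonormal basis of $\ker D(z_0)$. Then $N=(I-YD)N_0$ satisfies $DN=0$, $N(z_0)=N_0$ and $\|N\|^2\le CE$. Splitting along $\ker D$ and its orthogonal complement gives
$$|\det[Y,N]|^2=\frac{\det N^*N}{\det DD^*}.$$
The logarithm of the left side is subharmonic. Its Poisson inequality at $z_0$ gives the second bound. ∎

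Every $\Delta$ of rank at most $m\le n$ has the form $BK$ required in Lemma 4.

### B. Proof of Theorem 1

Write $M=\|A\|$ and $\rho=\rho(A)$. On $\overline{\mathbb D}_1$ we have $|\det F|\ge(1-\rho)^n$ and $\|F\|\le1+M$, so $\|F^{-1}\|\le Q^n$. Parseval's identity gives $\mathcal M(A)\le Q^{2n}$, which settles $m<16$.

For $m\ge16$, use (3) with $p=\lfloor m/2\rfloor$, $R=2$ and $\delta=Q^{-n}$. By (F3), $\|B_0\|\le5$ with probability at least $0.99$. On this event, for $|z|\le1$, the right side of (2) is at most
$$n\log\frac{26+(1+2M)^2}{(1-\rho)^2}\le5n\log Q=:\Gamma.$$

Set $\eta=e^{-\Gamma/p}$, $\beta=10^{-4}\eta^2$ and $h=\sqrt\beta\,\eta/4=\eta^2/400$. Lemma 3(a) with $k=\lceil p/2\rceil\ge4$ gives
$$\mathbb P_v(|\Phi(z)|\le2h)\le(e\beta)^2\qquad(|z|\le1).$$
The closed unit disc has an $h$-net of at most $9/h^2$ points, and $9(e\beta)^2/h^2<0.11$. By Cauchy's estimate, $\Phi$ is $1$-Lipschitz on that disc. Hence, with total probability at least $0.88$, we have $|\Phi|\ge h$ on all of $\overline{\mathbb D}_1$.

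On this event, multiply (3) by the column $\xi$ from (F2), and write $\delta Z\xi=F(\delta F^{-1}Z\xi)$. Since $\|\delta F^{-1}\|\le1$, we obtain
$$V_B(b)\le\tau:=Ch^{-6}.$$
By Fubini's theorem, some fixed $B$ satisfies this inequality with probability at least $0.88$ over $b$. The form $V_B$ is finite because $A$ is stable. By Lemma 3(b), its $p$th largest eigenvalue is at most $6\tau n/p$.

Append its top $p-1$ unit eigenvectors to $B$. There are now $2p-2\le m$ inputs. The new inputs cancel the corresponding components of any $b$ at time zero, so the new form has norm at most $1+6\tau n/p\le Q^{Cn/m}$. Lemma 1 completes the proof. ∎

### C. Proof of Proposition 1

(a) Take $m+1$ disjoint directed lines of $L$ nodes, with self-loops $\rho$ and link weights $w$, and pad with zeros. The resolvent of each line at $1$ has a corner entry $1/\sigma$, where $\sigma=(1-\rho)^L/w^{L-1}$. So $|(I-A)x|\le\sigma|x|$ on a subspace of dimension $m+1$.

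If $\operatorname{rank}\Delta\le m$, this subspace contains a unit vector $x\in\ker\Delta$. Put $y=(I-A)x$. When $A+\Delta$ is stable, its Gramian $P$ satisfies
$$1=x^TPx-(x-y)^TP(x-y)\le2x^TPy\le2\sigma\|P\|.$$

(b) Apply Lemma 4 with $r=1-\lambda_-/4$. At the origin, $\det DD^*=2^m$. The product of the $n-1$ largest singular values of $F$ dominates the modulus of every minor of order $n-1$. Since $DD^*\succeq FF^*$ and $DD^*\succeq1/(CE)$, on $|z|=r$ we get
$$\log\det DD^*\ge-\log(CE)+2\max\Big\{(n-1)\log r,\ \sum_{i\ge2}\log|1-z\lambda_i|\Big\}.$$
The sum has mean zero on the circle. On the arc $|z-1|\le\lambda_-/2$, every factor satisfies $|1-z\lambda_i|\le1-\lambda_-/2<r$. The maximum therefore has mean at least $c(n-1)$. Lemma 4 now gives $(m+1)\log(2CE)\ge c(n-1)$, which proves the claim. ∎

### D. Proof of Theorem 2

Let $r=(1+\bar\rho(A))/2$ and $\tilde A=A/r$. Put
$$M=\|\tilde A\|,\qquad\gamma=\bar\rho(\tilde A)<1,\qquad q=\frac{2+M}{1-\gamma}.$$
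Then $2\le q\le4\bar Q$.

Fix a horizon $T$, to be chosen below, and put $N=nT$. Regard $\mathbb R^N$ as the direct sum of the time series of the $n$ nodes. Let $S$ be the $T\times T$ lower shift, and let $\mathbf F=I-S\otimes\tilde A$. For a node set $\Omega$, let $\Pi_\Omega$ project onto the time series of its nodes, and set
$$H_\Omega=\mathbf F\mathbf F^T+\Pi_\Omega.$$

**Lemma 5.** *Let $0<\tau\le1$, $d>0$ and $\Lambda\ge\max(8N/d,16q^4)$. Suppose $H_\Omega$ has at most $d$ eigenvalues below $\tau$. By adding at most $128\,n\log q/\log\Lambda$ nodes, one can leave at most $d/2$ eigenvalues below $\tau\Lambda^{-4}$.*

*Proof.* Put $a=\tau/\Lambda$ and $s=\tau/\Lambda^4$, and consider
$$f(\Omega)=\log\det(H_\Omega+a)-\log\det(H_\Omega+s)\ge0.$$
Initially $f\le3d\log\Lambda+N/\Lambda\le4d\log\Lambda$.

For the current set $\Omega$, write $R^a=(H_\Omega+a)^{-1}$ and $R^s=(H_\Omega+s)^{-1}$. Let $k_i$ count the eigenvalues of the $T\times T$ diagonal block $R^s_{ii}$ that are at least $\Lambda^2/\tau$. If $i\in\Omega$, then $R^s_{ii}\preceq I$, so $k_i=0$. Adding a node $i\notin\Omega$ decreases $f$ by
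$$\log\det(I+R^s_{ii})-\log\det(I+R^a_{ii})\ge k_i\log\frac{1+\Lambda^2/\tau}{1+\Lambda/\tau}\ge\frac{k_i}2\log\Lambda.\tag{5}$$
Here we used $R^a\preceq R^s$ and $R^a\preceq\Lambda/\tau$.

Suppose $H_\Omega$ still has more than $d/2$ eigenvalues below $s$, and let $\Pi'$ be their spectral projection. We claim that $k=\sum_ik_i$ is large. Let $\Pi$ be the direct sum, over the nodes, of the spectral projections counted by the $k_i$. Since $\Pi'\preceq2sR^s$,
$$\operatorname{tr}\big((I-\Pi)\Pi'\big)\le2s\operatorname{tr}\big((I-\Pi)R^s\big)\le2N/\Lambda^2.$$
The compression of $I-\Pi$ to the range of $\Pi'$ thus has at most $2N/\Lambda\le d/4$ eigenvalues above $1/\Lambda$. Hence that range contains a subspace of dimension greater than $d/4$ on which
$$|(I-\Pi)y|\le\Lambda^{-1/2}|y|,\qquad|\mathbf F^Ty|\le\sqrt s\,|y|\le\Lambda^{-1/2}|y|.$$
On this subspace $|y|\le2|\Pi y|$, and
$$|\Pi\mathbf F^T\Pi y|\le(2+M)\Lambda^{-1/2}|y|\le\Lambda^{-1/4}|\Pi y|.$$
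So the compression $\mathbf F_\Pi$ of $\mathbf F$ to the range of $\Pi$ has more than $d/4$ singular values that are at most $\Lambda^{-1/4}$.

On the other hand, $\Pi$ commutes with $I\otimes\Sigma$ for every diagonal $\Sigma$. The spectral radius of $\Pi(S\otimes\tilde A)\Pi$ is therefore at most $\gamma$. It follows that
$$(1-\gamma)^k\le|\det\mathbf F_\Pi|\le(1+M)^k\Lambda^{-d/16}.$$
Thus some node has $k_i\ge d\log\Lambda/(16n\log q)$. Add that node and repeat. By (5) and the initial bound on $f$, this can happen at most $128\,n\log q/\log\Lambda$ times. ∎

**Choice of nodes.** Put $J=\lceil\log_2(8\kappa T)\rceil$ and $\Lambda=q^{256J\kappa}$. Apply Lemma 5 successively $J$ times, starting from $\Omega=\emptyset$, $\tau=1$ and $d=N$. Its hypothesis on $\Lambda$ holds throughout, because $8N/d\le2^{J+2}$. We obtain $|\Omega|\le m/2$, and $H_\Omega^{-1}$ has at most $m/8$ eigenvalues above $\Lambda^{4J}$.

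The time-zero $n\times n$ block of $H_\Omega^{-1}$ represents the least cost of solving the first $T$ equations of (1) for $\tilde A$, with inputs at $\Omega$. By interlacing, this cost is at most $\Lambda^{4J}|b|^2$ on the orthogonal complement of a subspace $\mathcal L$ of dimension $j=\lfloor m/8\rfloor$.

If $j\ge1$, apply (F5) to an orthonormal basis of $\mathcal L$ and add the resulting $4j\le m/2$ or fewer nodes. Every $b$ can then be written as $u+b'$, where $u$ is supported on these nodes, $b'\perp\mathcal L$ and
$$|u|^2\le(4n/j)|b|^2\le64\kappa|b|^2.$$
Whether or not $j\ge1$, at most $m$ nodes are used, and the cost over $T$ steps is at most $E_0|b|^2$, where $E_0=576\kappa\Lambda^{4J}$.

**Infinite horizon.** Multiply the states and controls at time $t$ by $r^t$. This solves the first $T$ equations for $A$ at no greater cost, and
$$|Ax_{T-1}|\le\|A\|\,r^{T-1}\sqrt{E_0}\,|b|.$$
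Take $T=\lceil(\kappa\bar Q)^{c_0}\rceil$. Then
$$\log E_0\le Cc_0^2\,\kappa\log\bar Q\,\log^2(\kappa\bar Q).$$
Since $r\le1-1/\bar Q$ and $\kappa\bar Q\ge2$, a large absolute constant $c_0$ ensures $|Ax_{T-1}|\le|b|/2$. Restart with $Ax_{T-1}$ in place of $b$, and continue indefinitely. This gives $\|V\|\le4E_0/3$, where the columns of $B$ are the selected coordinate vectors. Lemma 1 proves the energy bound.

**Locality.** Let $A'$ be given by Lemma 1, and put $E=\mathcal M(A')$. The Lyapunov equation gives $\|A'^t\|^2\le E(1-1/E)^t$. Hence the right inverse (4) is bounded on the unit disc in terms of $\kappa$ and $\bar Q$.

Let $\mathbf D$ be multiplication by $[F,B]$ on $H^2$. It follows that the spectrum of $\mathbf D\mathbf D^*$ lies in a compact subinterval of $(0,\infty)$ depending only on $\kappa$ and $\bar Q$. The matrix $V$ is the time-zero block of $(\mathbf D\mathbf D^*)^{-1}$. Approximating $1/t$ by a polynomial on that interval approximates $V$ by a polynomial $V'$ in $A$, $A^T$ and the diagonal matrix $BB^T$.

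For a degree depending only on $\kappa$ and $\bar Q$, the network $A''=A-BB^TV'A$ is close enough to $A'$ that
$$P(A')\succeq\tfrac12I+A''^TP(A')A''.$$
Then $\mathcal M(A'')\le2E$, and this feedback has the stated locality. ∎

### E. Proof of Proposition 2

Write $n=2k-1$ with $k$ even. On the states $x_1,\dots,x_k,y_2,\dots,y_k$, define the update
$$x_1^+=-2x_k+2^{2-k}y_k,\quad x_{j+1}^+=2x_j,\quad y_2^+=4x_1,\quad y_{j+1}^+=4y_j.$$
Its norm is at most $7$. With $e_j=y_j-2^{j-1}x_j$, we have
$$e_2^+=0,\qquad e_{j+1}^+=4e_j,\qquad x_1^+=2^{2-k}e_k.$$
The update is therefore nilpotent.

Its $x$-to-$x$ block is $2W$, where $W$ is orthogonal and $W^k=-I$. Since $k$ is even, an orthogonal change of the $x$ coordinates turns $W$ into $k/2$ planar rotations. Let $A$ be the network in these coordinates.

If at most $n/4<k/2$ nodes are controlled, some rotation pair $\zeta$ receives no control. It satisfies
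$$|\zeta^+|\ge2|\zeta|-2^{2-k}|y_k|.$$
Apply a unit shock to this pair. If the closed-loop energy were at most $4^{k-2}=2^{n-3}$, then $|y_k|\le2^{k-2}$ at all times. Induction would give $|\zeta|\ge1$ at all times, contradicting finite energy. ∎

### F. Proof of Theorem 3

On the unit circle, $|1-z\lambda|=|\bar\lambda-z|$. The harmonic extension of $\log|1-z\lambda|$ is thus $\log|\bar\lambda-z|$ for $|\lambda|>1$, and is the function itself for $|\lambda|\le1$. Hence $g(\mu)=g_1$, where
$$g_r=\sup_{\mathbb D_r}(\mathcal P_r[U]-U).$$
By continuity of $U$, we have $g_r\to g:=g_1$ as $r\to1$. Let $M=\sup_n\|A_n\|$.

**Lower bound.** Fix $\epsilon$, $r<1$ and $z_0\in\mathbb D_r$. Suppose $\mathcal M_{\lfloor\epsilon n\rfloor}(A_n)<E$ for infinitely many $n$, and apply Lemma 4 along this subsequence. For each $\theta\in(0,1)$,
$$DD^*\succeq(1-\theta)FF^*+\theta/(CE).$$
Letting $n\to\infty$ and then $\theta\to0$ gives
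$$\liminf\frac1{2n}\mathcal P_r[\log\det DD^*](z_0)\ge\mathcal P_r[U](z_0).$$
Also, for every $\delta>0$,
$$\log\det DD^*(z_0)\le2nU_{n,\delta}(z_0)+\epsilon n\log(1+\delta^{-2}).$$
Lemma 4 therefore yields
$$\epsilon\log\big(CE(1+\delta^{-2})\big)\ge2\mathcal P_r[U](z_0)-2U_\delta(z_0).$$
This holds for every $E>\liminf_n\mathcal M_{\lfloor\epsilon n\rfloor}(A_n)$. Let $\epsilon\to0$, then $\delta\to0$. Taking the supremum over $z_0$ and letting $r\to1$ proves the lower bound.

**Upper bound.** Fix $\theta\in(0,1/2)$. Choose $1<r_1<r_2<R$ so that $U$ is continuous on $\overline{\mathbb D}_R$ and $g_R\le g+\theta$. By Dini's theorem, there is $\delta_1\in(0,1)$ with $U_{\delta_1}\le U+\theta$ on $\overline{\mathbb D}_R$. Constants below may depend on these choices and on $M$, but not on $\epsilon$, $\delta$ or $n$.

Fix a small $\epsilon$ and put $p=\lfloor\epsilon n\rfloor$. Use (3) with a number $\delta\le\delta_1$, independent of $n$, that will be chosen at the end. Put $D=[F,B]$. "With high probability" means with probability tending to one as $n\to\infty$. In particular, $\|B_0\|\le5$ with high probability.

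*Step 1: a pointwise right inverse.* Define $\sigma>0$ by $\log(\delta_1^2/(2\sigma^2))=40\theta/\epsilon$. For large $n$ we have $U_{n,\delta_1}-U_{n,\sigma}\le2\theta$ on $\overline{\mathbb D}_R$. Every singular value of $F(z)$ contributes nonnegatively to this difference, and each one below $\sigma$ contributes at least $20\theta/(\epsilon n)$. So at most $\epsilon n/10$ of them lie below $\sigma$.

The real and imaginary parts of the corresponding left singular vectors span a real subspace of dimension at most $\epsilon n/5$. By (F3), with high probability $|B^Ty|\ge\frac12\sqrt\epsilon\,|y|$ on this subspace, and hence on its complexification. Split a unit vector as $y=y_1+y_2$, with $y_1$ in the span of those singular vectors and $y_2$ orthogonal to it. Then
$$|D^*y|\ge\max\big\{\sigma|y_2|,\ \tfrac12\sqrt\epsilon\,|y_1|-5|y_2|\big\}\ge\sigma\sqrt\epsilon/40.$$
The function $D$ is $M$-Lipschitz in $z$. A net of size independent of $n$ therefore shows that, with high probability,
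$$\|D^*(DD^*)^{-1}\|\le K_0:=\frac{80}{\sigma\sqrt\epsilon}=C\epsilon^{-1/2}e^{20\theta/\epsilon}\quad\text{on }\overline{\mathbb D}_R.\tag{6}$$

*Step 2: a lower bound for $\Phi$.* When $\|B_0\|\le5$,
$$\log\det(\delta^2+FF^*+B_0B_0^T)\le2nU_{n,\delta_1}+p\log(1+25/\delta_1^2).$$
For large $n$, the right side of (2) is thus at most $2n(g+4\theta)+Cp$. Apply Lemma 3(a) with $k=\lceil\theta p\rceil$ and $\beta=1/6$. Cauchy's estimate and a net of size independent of $n$ give, with high probability,
$$|\Phi|\ge2\eta\ \text{ on }\overline{\mathbb D}_{r_2},\qquad\eta=c\exp\Big(-\frac{g+5\theta}{(1-\theta)\epsilon}\Big).$$

*Step 3: one row function for all $b$.* The Taylor coefficient of $z^t$ in $\Phi$ has norm at most $R^{-t}$. For $L=\lceil C/\epsilon\rceil$, the terms with $t\ge L$ sum to at most $\eta$ in norm on $\overline{\mathbb D}_{r_2}$. Multiply (3) on the right by a constant isometry with $L$ columns, whose range contains the adjoints of the first $L$ coefficients. We may then assume that $\Phi$ has $L$ entries, with $|\Phi|\le1$ on $\mathbb D_R$ and $|\Phi|\ge\eta$ on $\overline{\mathbb D}_{r_2}$.

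This class of functions does not depend on $n$. By Montel's theorem, it has a finite $\delta$-net in the uniform norm on $\overline{\mathbb D}_{r_2}$. Replace $\Phi$ by a nearest element of the net. Since $|b|\le5$, the equation in (3) still holds on $\mathbb D_{r_2}$, now with $\|Y\|\le1$ and $\|Z\|\le6$.

By the pigeonhole principle and Fubini's theorem, for each large $n$ we can fix one element $\Phi$ of the net and one matrix $B$ with the following properties. The matrix satisfies (6) and $\|B\|\le5$. The equation has such a solution with probability over $b$ bounded below independently of $n$.

For arbitrary $b\in\mathbb R^n$, minimize the squared Hilbert–Schmidt $H^2(\mathbb D_{r_2})$ norm of $(Y;Z)$ subject to $b\Phi=DY+\delta Z$. The minimizer is linear in $b$, and the minimum is a finite quadratic form. It is at most $37L$ with probability bounded below. By Lemma 3(b), for large $n$ its $k$th largest eigenvalue is at most $222Ln/k\le C/\epsilon^2$.

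Append the top $k-1$ unit eigenvectors to $B$, and continue to write $D=[F,B]$. There are at most $(1+\theta)\epsilon n$ inputs, $\|D\|\le C$, and (6) still holds. Every real $b$ now has a solution, linear in $b$, of norm at most $C|b|/\epsilon$. Extend complex-linearly and use the bound for point evaluations in $H^2(\mathbb D_{r_2})$. We obtain holomorphic matrices with
$$\Phi_jI=DY_j+\delta Z_j,\qquad\|Y_j\|,\|Z_j\|\le C/\epsilon\ \text{ on }\mathbb D_{r_1},\quad1\le j\le L.\tag{7}$$

*Step 4: a holomorphic right inverse.* Put $\varphi_j=\bar\Phi_j/|\Phi|^2$. Then $\sum_j\Phi_j\varphi_j=1$, and differentiation gives
$$\sum_j|\bar\partial\varphi_j|^2=|\Phi|^{-2}\,\partial\bar\partial\log|\Phi|^2.$$
The function $\partial\bar\partial\log|\Phi|^2$ is nonnegative. Integrate it by parts against a fixed smooth nonnegative cutoff that equals one on $\mathbb D_{r_1}$ and is supported in $\mathbb D_{r_2}$. Since $\eta\le|\Phi|\le1$ there,
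$$\int_{\mathbb D_{r_1}}\sum_j|\bar\partial\varphi_j|^2\le C\eta^{-2}\log(1/\eta).$$

Let $y_j$ be the convolution of $1/(\pi z)$ with the restriction of $D^*(DD^*)^{-1}\bar\partial\varphi_j$ to $\mathbb D_{r_1}$. On that disc,
$$\bar\partial y_j=D^*(DD^*)^{-1}\bar\partial\varphi_j.$$
By Young's inequality and (6), the function $\|y_j\|$ has $L^2(\mathbb D_{r_1})$ norm at most $CK_0\eta^{-1}\epsilon^{-1/2}$.

The matrices $G_j=\varphi_jI-Dy_j$ and $y_0=\sum_j\Phi_jy_j$ are holomorphic, and $\sum_j\Phi_jG_j=I-Dy_0$. Substituting (7) gives
$$I=D\Big(y_0+\sum_jY_jG_j\Big)+\delta\Big(\sum_jZ_jG_j\Big).$$
By the sub-mean value inequality, both expressions in parentheses have norm at most $\Xi=\epsilon^{-C}K_0/\eta$ on $\overline{\mathbb D}_1$. This bound does not depend on $\delta$ or $n$, so we may choose $\delta=\min\{\delta_1,1/(2\Xi)\}$. A Neumann series then gives a holomorphic right inverse of $D$ with norm at most $2\Xi$.

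Thus $\|V\|\le4\Xi^2$, and Lemma 1 gives
$$\limsup_n\,\log\mathcal M_{\lfloor(1+\theta)\epsilon n\rfloor}(A_n)\le\frac1\epsilon\left(\frac{2(g+5\theta)}{1-\theta}+40\theta\right)+C\log\frac1\epsilon.$$
Multiply by $(1+\theta)\epsilon$, let $\epsilon\to0$, and then let $\theta\to0$. ∎
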